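\documentclass[peerreview]{IEEEtran}
\usepackage{algorithm,algpseudocode,amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Rate--Window Tradeoff of Lempel--Ziv Pointer Codes with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Lempel--Ziv algorithms copy only the source, but they wait until
the source and the side information recur together. This paper asks how long
the window really has to be. We consider pointer codes, in which the location
of a copy is computed from the codeword of the phrase and the side information.
For quasi-Bernoulli processes, which include memoryless pairs and Markov chains
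with positive transitions, we determine the optimal tradeoff between the rate
and the exponent of the window size, and give a universal algorithm that attains
it. The source alphabet is finite, while the side information may be continuous.
For memoryless pairs, the smallest exponent that supports the rate $H(X|Y)$ is
$H(X|Y)$ plus the mean Cram\'er transform of the posterior distribution. For a
binary quasi-Bernoulli source observed through any memoryless channel, a window
of $(4e)^L$ symbols achieves the conditional entropy rate as the phrase length
$L$ grows, and the constant $4e$ cannot be lowered.
\end{abstract}

\section{Introduction}

The Lempel--Ziv (LZ) algorithm of \cite{ZL1977} replaces each phrase of the
source by a pointer to an earlier copy. Willems \cite{W1989} gave a version in
which all phrases have the same length $L$. For a stationary ergodic source on
a finite alphabet, the latest copy lies $2^{LH(\X)+o(L)}$ symbols in the past
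\cite{WZ1989,OW1993}. Hence the entropy rate determines both the length of the
pointer and the size of the window that has to be stored.

These two quantities separate when the compressor and the decompressor share
side information $\Y$, such as an older version of a file or a noisy
measurement of the source. Subrahmanya and Berger \cite{SB1995} proposed to
find a place where the source phrase and the side-information phrase occurred
together, and to identify that place among the occurrences of the
side-information phrase. This algorithm was analyzed in \cite{JB2008,JB2017}.
Im and Verd\'u \cite{IV2017} designed fixed-length and variable-length
algorithms on the same principle, and proved that they achieve $H(\X|\Y)$ for
stationary and for stationary ergodic processes, respectively. Gavalakis and
Kontoyiannis \cite{GK2020} showed, under mixing conditions, that an idealized
version with an infinite window is also optimal to second order. All these
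schemes use joint matches on finite alphabets. They shorten the pointer to
$LH(\X|\Y)$ bits, but they enlarge the window to $2^{LH(\X,\Y)}$ symbols. If
the side information contains continuous noise, a joint match never occurs.

The second algorithm of \cite{IV2017} responds to the shortage of joint
matches. When none is found, it points to a match of the source alone and
ignores the side information. This suggests a question. If the window contains
copies of the source phrase but no joint match, by how much can the side
information shorten the pointer? In particular, is a joint match necessary for
the rate $H(\X|\Y)$?

This paper answers the question for pointer codes, in which the decompressor
locates the copy from the codeword of the phrase and the side information.
Suppose that the window has $2^{LW}$ symbols and that the processes satisfy the
mixing condition \eqref{eq:qb} below. We find the optimal rate $R(W)$, prove a
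strong converse, and show that one universal algorithm attains $R(W)$ for every
$W>H(\X)$. Variable-length parsing does not improve the tradeoff. For
memoryless pairs the answer has a single-letter form, and the curve has the
following endpoints.
\begin{itemize}
\item At $W=H(X)$, where copies first appear, the rate is $H(X)-I(Y;Y')$.
Here $Y$ and $Y'$ are conditionally independent observations of $X$.
\item The rate $H(X|Y)$ is reached at
\begin{align}
W^*=H(X|Y)+\E[\Lambda^*(\pi_Y)],\label{eq:wstar}
\end{align}
where $\pi_Y$ is the posterior distribution of $X$ and $\Lambda^*$ is the
Cram\'er transform of this random vector.
\end{itemize}
For finite alphabets, $W^*$ is strictly smaller than $H(X,Y)$ if and only if
some posterior is a mixture of the others. This is always so for a binary
source whose side information takes at least three values. For binary sources
$W^*$ never exceeds $\log_2(4e)$, even with continuous side information, whereas
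for a ternary source in Gaussian noise it can be infinite.

The restriction to pointer codes is essential. Our converse does not apply to a
decompressor that builds a statistical model from the decoded source, as in
\cite{CKV2006}. We also do not optimize running time.

Several ingredients come from other problems. The quantity $I(Y;Y')$ is the
identification capacity of a noisy database, found by Willems, Kalker, Goseling
and Linnartz \cite{WKGL2003}, and the first endpoint is a list version of their
result. For $W>H(X)$ the window holds exponentially many correct entries and
any of them will do, which produces the rest of the curve. Our achievability
proof uses the method of types \cite{CK2011} and a waiting-time argument of the
kind used in lossy pattern matching \cite{DK2002}. The mean Cram\'er transform
is known as a threshold exponent for random polytopes \cite{DFM1992,P2023}.

Sections \ref{sec:fix} and \ref{sec:var} describe the codes. Section
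\ref{sec:ana} contains their analysis, and Section \ref{sec:ex} evaluates the
tradeoff in examples.

\section{Fixed-length-parsing universal compression}\label{sec:fix}

Let $(\X,\Y)$ be jointly stationary two-sided processes. The source takes values
in a finite alphabet $\mathcal A$ with at least two letters, each of positive
probability. The side information takes values in a standard Borel space
$\mathcal B$. Fix successively finer finite partitions
$\mathcal B_1,\mathcal B_2,\ldots$ that generate its $\sigma$-field, and let
$[y]_j$ be the cell of $\mathcal B_j$ containing $y$. Strings are quantized
symbol by symbol. Logarithms are to base 2, $h$ is the binary entropy function,
$[a:b]=\{a,\ldots,b\}$, and
\begin{align*}
H(\X|\Y)=\lim_{m\to\infty}\frac1mH(X_1^m|Y_1^m)=\inf_m\frac1mH(X_1^m|Y_1^m).
\end{align*}

\subsection{Pointer codes}

The source is parsed into phrases of length $L$, and the window has size $n$.
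By stationarity we may take the current phrase to be $X_1^L$. An offset
$t\in[1:n]$ is a \emph{match} if $X_{1-t}^{L-t}=X_1^L$.

An \emph{address map} is a measurable, possibly partial, function that assigns
an offset $\tau(z,\Y)\in[1:n]$ to a binary string $z$ and the entire side
information. The string $z$ is a \emph{valid pointer} if $\tau(z,\Y)$ is a
match. Let $B$ be the length of the shortest valid pointer, with $B=\infty$ if
there is none. A \emph{pointer code} describes each phrase either by a valid
pointer or by $k=\lceil L\log|\mathcal A|\rceil$ uncompressed bits. Its address
map may depend on the position of the phrase and on the distribution of the
processes. The algorithm of \cite{W1989} and the three fixed-length algorithms
of \cite{IV2017}, restricted to a window, are pointer codes.

A pair $(R,W)$ of nonnegative numbers is \emph{achievable} if for every
$\epsilon>0$ there are address maps with $n=\lfloor2^{L(W+\epsilon)}\rfloor$
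such that
\begin{align}
\lim_{L\to\infty}\PP[B\le L(R+\epsilon)]=1.\label{eq:ach}
\end{align}

\subsection{Algorithm 1}

The first algorithm of \cite{IV2017} counts the offsets at which the side
information equals the current one. We count instead the offsets at which it
has a given joint type with the current one, and we let the compressor choose
the type.

A \emph{resolution} is a pair $(m,j)\in[1:L]^2$. Put $b=\lfloor L/m\rfloor$, and
let $T_t$ be the joint type (empirical distribution) of the $b$ pairs
\begin{align*}
\left([Y_{(i-1)m+1}^{im}]_j,\ [Y_{(i-1)m+1-t}^{im-t}]_j\right),\qquad i\in[1:b].
\end{align*}
Define
\begin{align*}
C_t=\left|\{t'\in[1:t]:T_{t'}=T_t\}\right|.
\end{align*}
The decompressor can compute every $T_{t'}$ from the side information, so
$(m,j,T_t,C_t)$ determines $t$. We describe the type by listing its counts, and
$C_t$ by the Elias code \cite{E1975}. The resulting prefix-free pointer has at
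most
\begin{align}
\log C_t+2\log(1+\log C_t)+1+\left(2+|\mathcal B_j|^{2m}\right)\lceil\log(L+1)\rceil
\label{eq:len}
\end{align}
bits. We say that Algorithm \ref{alg:main} achieves $(R,W)$ if this address map
satisfies \eqref{eq:ach} for every $\epsilon>0$.

\begin{algorithm}[!t]
\caption{ }\label{alg:main}
\begin{algorithmic}
\State Send the first $\lceil n/L\rceil$ phrases uncompressed.
\For{each later phrase}
\If{the window contains a match}
\State Find the shortest pointer $(m,j,T_t,C_t)$ over all resolutions $(m,j)$
and all matches $t$.
\EndIf
\If{a pointer shorter than $k$ bits was found}
\State Send a flag bit 0 and the pointer.
\Else
\State Send a flag bit 1 and the phrase, using $k$ bits.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm retains the guarantee of \cite{IV2017} for unlimited windows. Take
$m=1$ and let $t$ be the latest joint match of $\X$ and $[\Y]_j$. Then $C_t$ is
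the count studied in \cite[Lemma 1]{IV2017}, whose conditional mean given the
two phrases is at most $1/P(X_1^L\,|\,[Y_1^L]_j)$. By Jensen's inequality, as
$n\to\infty$ the mean cost of a phrase is at most
$H(X_1^L|[Y_1^L]_j)+O(\log L)$ for each fixed $j$. Since
$\inf_jH(\X|[\Y]_j)=H(\X|\Y)$, the algorithm is optimal for all stationary
processes if first $n$ and then $L$ tend to infinity.

\section{Variable-length-parsing compression}\label{sec:var}

We also allow the compressor to choose the phrase lengths. Suppose that
$X_{1-n}^0$ is known to both sides. The compressor parses $X_1^K$ into $N$
phrases by an arbitrary rule depending on $\X$ and $\Y$, and the phrase lengths
are conveyed at no cost. Every interval has its own address map with window size
$n$. A phrase is described by a valid pointer or, if this takes at most
$\log n+1$ bits, without compression. The fourth algorithm of \cite{IV2017} has
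this form for $n\geq|\mathcal A|$. For such a code define
\begin{align}
R=\frac{\E[\text{number of bits}]}{K},\qquad W=\frac{\E[N]\log n}{K}.\label{eq:varRW}
\end{align}
Thus $W$ is again $\log n$ divided by the average phrase length.

\section{Analysis}\label{sec:ana}

Throughout this section $(\X,\Y)$ is \emph{quasi-Bernoulli}: there is $c\ge1$
such that
\begin{align}
c^{-1}\PP[E]\PP[E']\le\PP[E\cap E']\le c\,\PP[E]\PP[E']\label{eq:qb}
\end{align}
whenever $E$ depends on the symbols up to time 0 and $E'$ on those after time 0.
Memoryless pairs have $c=1$. Finite Markov chains with positive transition
probabilities satisfy \eqref{eq:qb}, and the condition is preserved by
memoryless channels.

We use three consequences of \eqref{eq:qb}. First, cut the time axis at $i$
places and let $\tilde\PP$ be the product of the laws of the pieces. A monotone
class argument and induction give
\begin{align}
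c^{-i}\tilde\PP\le\PP\le c^i\tilde\PP.\label{eq:cut}
\end{align}
In particular, every source word has positive probability. Second, the process
of consecutive $m$-blocks is ergodic. Indeed, up to null sets an invariant event
$E$ is determined both by the past and by the future, so $\PP[E]\PP[E^c]=0$.
Third, given the past, no source letter has probability above
$\rho=1-c^{-1}\min_x\PP[X_1=x]<1$. Therefore
\begin{align}
\PP[\text{some }t<L\text{ is a match}]\le L\rho^L.\label{eq:overlap}
\end{align}

\subsection{Single-letter quantities}

Let $U$ take finitely many values, each with positive probability, and let $V$
be jointly distributed with $U$. Write $\pi_v=P_{U|V=v}$. For $p\ge1$ we always
put
\begin{align*}
s=1-\frac1p.
\end{align*}
For real vectors $\xi$ indexed by the values of $U$, define
\begin{align*}
\Lambda_p(\xi)=\log\E\left[\ip{2^{\xi/p}}{\pi_V}^p\right],\qquad
\Lambda(\xi)=\log\E\left[2^{\ip{\xi}{\pi_V}}\right],
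\end{align*}
where functions act on vectors coordinatewise. Let
$\Lambda_p^*(\pi)=\sup_\xi\{\ip\xi\pi-\Lambda_p(\xi)\}$, and define the Cram\'er
transform $\Lambda^*$ from $\Lambda$ in the same way. The tradeoff will be
expressed through
\begin{align}
F_p(U;V)=H(U|V)+\frac1p\E[\Lambda_p^*(\pi_V)].\label{eq:F}
\end{align}
The substitution $\theta=2^{\xi/p}$ gives
\begin{align}
\frac1p\Lambda_p^*(\pi)=\sup_{\theta>0}\left\{\ip{\log\theta}{\pi}
-\log\|\ip{\theta}{\pi_V}\|_p\right\}.\label{eq:theta}
\end{align}
The objective is unchanged when $\theta$ is scaled. By continuity, $\theta$ may
be allowed to vanish where $\pi$ does. The right side is nonnegative, convex in
$\pi$ and nonincreasing in $p$, and it equals $D(\pi\|P_U)$ at $p=1$. Hence
$F_p$ is nonincreasing in $p$, and
\begin{align}
H(U|V)\le F_p(U;V)\le F_1(U;V)=H(U).\label{eq:range}
\end{align}
Let $\mathcal R(U;V)$ be the set of pairs $(R,W)$ such that
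$sR+(1-s)W\ge F_p(U;V)$ for all $p\ge1$.

When $V$ is finite, a \emph{test channel} is a conditional distribution
$Q(v'|u,v)$ that vanishes whenever $P_{UV}(u,v')=0$. Its output $V'$ represents
the side information at the location of the copy. With $(U,V,V')$ distributed as
$P_{UV}Q$, and $Q(v'|v)$ the induced law of $V'$ given $V$, define
\begin{align*}
w(Q)=\E\log\frac{Q(V'|U,V)}{P_{UV}(U,V')},\qquad
d(Q)=\E\log\frac{Q(V'|V)}{P_V(V')},\qquad r(Q)=w(Q)-d(Q).
\end{align*}
By Bayes' rule,
\begin{align}
r(Q)&=H(U|V)-H(U|V,V')-\E\log\pi_{V'}(U)\label{eq:r1}\\
&=H(U|V)+\E\left[D(P_{U|V,V'}\|\pi_{V'})\right].\label{eq:r2}
\end{align}
In particular $r(Q)\ge0$. The next lemma connects test channels with
\eqref{eq:F}.

\begin{lemma}\label{lem:dual}
Let $V$ be finite. For every $p\ge1$, some test channel satisfies
$sr(Q)+(1-s)w(Q)\le F_p(U;V)$. For every $(R,W)\in\mathcal R(U;V)$, some test
channel satisfies $r(Q)\le R$ and $w(Q)\le W$.
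\end{lemma}
\begin{proof}
Fix $v$ of positive probability. Maximize the objective in \eqref{eq:theta},
with $\pi=\pi_v$, over probability vectors $\theta$ with the same support as
$\pi_v$. The norm is at least $\ip{\theta}{P_U}\ge\min_uP_U(u)$, so the objective
tends to $-\infty$ at the relative boundary and a maximizer exists. Rescale it
so that the norm is 1, and call it $\theta_v$. Put
$\psi(v,v')=\ip{\theta_v}{\pi_{v'}}$. By scale invariance, the derivative of the
objective in each coordinate $u$ of the support vanishes at $\theta_v$, that is,
\begin{align*}
\frac{\pi_v(u)}{\theta_v(u)}=\sum_{v'}P_{UV}(u,v')\psi(v,v')^{p-1}.
\end{align*}
Therefore
\begin{align*}
Q(v'|u,v)=\frac{\theta_v(u)}{\pi_v(u)}\psi(v,v')^{p-1}P_{UV}(u,v')
\end{align*}
is a test channel, and $Q(v'|v)=\psi(v,v')^pP_V(v')$. Since $sp=p-1$, the terms
containing $\psi$ cancel in
\begin{align*}
sr(Q)+(1-s)w(Q)=w(Q)-sd(Q)=\E\log\frac{\theta_V(U)}{\pi_V(U)}\le F_p(U;V).
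\end{align*}

The test channels form a compact convex set. On it $w$ and $r$ are continuous
and convex, by the concavity of conditional entropy and \eqref{eq:r1}. So the
pairs that dominate some $(r(Q),w(Q))$ form a closed convex set. If $(R,W)$ lies
outside it, there is a separating $s\in[0,1]$ with
\begin{align*}
sR+(1-s)W<\min_Q\{sr(Q)+(1-s)w(Q)\}.
\end{align*}
By continuity we may take $s<1$. The first assertion then shows that
$(R,W)\notin\mathcal R(U;V)$.
\end{proof}

General side information is reduced to the finite case as follows.

\begin{lemma}\label{lem:quant}
Let $V^{(j)}$ be successively finer finite quantizations that generate
$\sigma(V)$, and let $\epsilon>0$. For every $p_0\ge1$ and all large $j$,
\begin{align}
F_p(U;V^{(j)})\le F_p(U;V)+\epsilon\qquad\forall\,p\in[1,p_0].\label{eq:quant}
\end{align}
If $(R,W)\in\mathcal R(U;V)$, then
$(R+2\epsilon,W+2\epsilon)\in\mathcal R(U;V^{(j)})$ for all large $j$.
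\end{lemma}
\begin{proof}
The posterior given $V^{(j)}$ is $\pi^{(j)}=\E[\pi_V|V^{(j)}]$. By martingale
convergence, $H(U|V^{(j)})\to H(U|V)$ and
$\eta_j=\|\max_u|\pi^{(j)}(u)-\pi_V(u)|\|_{p_0}\to0$. Let $a=\min_uP_U(u)$. For
every probability vector $\theta$ and $p\le p_0$,
\begin{align*}
\|\ip\theta{\pi_V}\|_p\le\|\ip\theta{\pi^{(j)}}\|_p+\eta_j
\le(1+\eta_j/a)\|\ip\theta{\pi^{(j)}}\|_p.
\end{align*}
Thus, with $\Lambda_p^*$ referring to the unquantized pair, \eqref{eq:theta}
yields
\begin{align*}
F_p(U;V^{(j)})\le H(U|V^{(j)})+\frac1p\E[\Lambda_p^*(\pi^{(j)})]+\log(1+\eta_j/a).
\end{align*}
Jensen's inequality gives $\E[\Lambda_p^*(\pi^{(j)})]\le\E[\Lambda_p^*(\pi_V)]$,
and \eqref{eq:quant} follows.

For the second assertion choose $p_0\ge|R-W|/\epsilon$. The required
inequalities for $p\le p_0$ follow from \eqref{eq:quant}. As $p$ increases
beyond $p_0$, $F_p(U;V^{(j)})$ does not increase, while $sR+(1-s)W$ changes by
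at most $\epsilon$.
\end{proof}

\subsection{Optimality of Algorithm \ref{alg:main}}

We first show that $w(Q)$ controls the distance to a suitable copy and $r(Q)$
controls its count.

\begin{lemma}\label{lem:ach}
Let $Q$ be a test channel for $(U,V)=(X_1^m,[Y_1^m]_j)$. Algorithm
\ref{alg:main} achieves
\begin{align*}
R=\frac{r(Q)+2\log c}{m},\qquad W=\frac{w(Q)+\log c}{m}.
\end{align*}
\end{lemma}
\begin{proof}
Use the resolution $(m,j)$ and abbreviate $w=w(Q)$, $d=d(Q)$, $r=r(Q)$. Let
$(U_i,V_i)$, $i\in[1:b]$, be the blocks of the current phrase, and let
$(U_i^t,V_i^t)$ be the blocks at offset $t$. By ergodicity, there is an event
$G$, determined by the current phrase and with $\PP[G]\to1$, on which the type
of $(U_i,V_i)$ is within $o(1)$ of $P_{UV}$ and has the same support. By
rounding, extend this type to a type $\hat Q$ of triples that is within $o(1)$
of $P_{UV}Q$ and vanishes wherever $P_{UV}Q$ does. All estimates below are
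uniform on $G$.

Call $t$ a \emph{hit} if it is a match and the triples $(U_i,V_i,V_i^t)$ have
type $\hat Q$. Exactly $2^{bH(V'|U,V)+o(b)}$ strings $(v_1',\ldots,v_b')$
complete the current phrase to this type \cite{CK2011}. Each of them satisfies
\begin{align*}
\prod_{i=1}^bP_{UV}(U_i,v_i')=2^{b\,\E\log P_{UV}(U,V')+o(b)}.
\end{align*}
The remaining $L-bm<m$ source symbols form a word whose probability is bounded
below by a positive constant. By \eqref{eq:cut}, the probability that an offset
$t\ge L$ is a hit, given all symbols after time $L-t$, is therefore at least
$c^{-b-1}2^{-bw-o(b)}$. Let $n_1=\lfloor2^{b(w+\log c+\epsilon)}\rfloor$.
Applying the bound successively to $t=L,2L,\ldots$ gives
\begin{align*}
\PP[G,\text{ no hit in }[1:n_1]]
\le\left(1-2^{-b(w+\log c)-o(b)}\right)^{\lfloor n_1/L\rfloor}\to0.
\end{align*}

Let $T$ be the $(v,v')$-marginal of $\hat Q$. For $t\ge L$, the same counting
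and \eqref{eq:cut} bound the probability of $T_t=T$, given the current phrase,
by
\begin{align*}
c^b\,2^{bH(V'|V)+b\,\E\log P_V(V')+o(b)}=c^b2^{-bd+o(b)}.
\end{align*}
Hence the conditional mean number of $t\le n_1$ with $T_t=T$ is at most
$L+2^{b(r+2\log c+\epsilon)+o(b)}$. By Markov's inequality and $r\geq0$, with
probability tending to one there is a hit $t\le n_1$ with
$C_t\le2^{b(r+2\log c+2\epsilon)}$. For this hit all terms of \eqref{eq:len}
except the first are $O(\log L)$. Since $b\le L/m$ and $\epsilon$ is arbitrary,
the lemma follows.
\end{proof}

The converse rests on a bound that holds for every address map and every $L$.
Define the \emph{cost} of a phrase by
\begin{align*}
J=sB+(1-s)\log n,
\end{align*}
with $J=\infty$ if there is no valid pointer.

\begin{lemma}\label{lem:conv}
Fix $m$, $p\ge1$ and $\epsilon>0$, and let $(U,V)=(X_1^m,Y_1^m)$. There is a
function $\phi\geq0$, with $\log\phi(U,V)$ integrable and of mean at least
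$F_p(U;V)-\epsilon$, that has the following property. Let $(U_i,V_i)$,
$i\in[1:b]$, be the unquantized blocks of the current phrase, where
$b=\lfloor L/m\rfloor$, and let $S=\sum_{i=1}^b\log\phi(U_i,V_i)$. Then for all
$L$ and $n$, all address maps and all real $\beta,\gamma$,
\begin{align}
\PP[J\le\beta,\ S\ge\gamma]\le L\rho^L+2c^{4(b+1)}2^{\beta-\gamma}.\label{eq:conv}
\end{align}
\end{lemma}
\begin{proof}
List the positive rational vectors, starting with the all-one vector, and
rescale each so that $\|\ip\theta{\pi_V}\|_p=1$. Let $\theta_v$ be the first
maximizer of $\ip{\log\theta}{\pi_v}$ in a finite initial part of the list. Put
$\phi(u,v)=\theta_v(u)/\pi_v(u)$ if $\pi_v(u)>0$, and $\phi(u,v)=0$ otherwise. By
\eqref{eq:theta} and monotone convergence,
$\E\log\phi(U,V)\ge F_p(U;V)-\epsilon$ if the initial part is long enough.

Let $\mathcal D$ be the set of addresses of the strings whose length $\ell$
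satisfies $s\ell+(1-s)\log n\le\beta$. We may assume that such a length exists.
The set $\mathcal D$ is a function of $\Y$. Fewer than $2^{\ell+1}$ strings have
length at most $\ell$, so
\begin{align}
(\E|\mathcal D|)^sn^{1-s}\le2^{\beta+1},\label{eq:list}
\end{align}
with the convention $0^0=1$. If $J\le\beta$, then $\mathcal D$ contains a match.

Fix $t\ge L$, and let $(U_i^t,V_i^t)$ be the blocks at offset $t$. They are
disjoint from the current blocks. Cut the time axis at the boundaries of all
$2b$ blocks, which takes at most $2(b+1)$ cuts. Under the resulting measure
$\tilde\PP$, and given $\Y$, the variables $U_i$ and $U_i^t$ are independent with
laws $\pi_{V_i}$ and $\pi_{V_i^t}$. Therefore
\begin{align*}
2^\gamma\,\PP[t\in\mathcal D,\ t\text{ is a match},\ S\ge\gamma]
&\le\E\left[\mathbf1\{t\in\mathcal D\}\prod_{i=1}^b\phi(U_i,V_i)\mathbf1\{U_i^t=U_i\}\right]\\
&\stackrel{(a)}\le c^{2(b+1)}\tilde\E\left[\mathbf1\{t\in\mathcal D\}
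\prod_{i=1}^b\ip{\theta_{V_i}}{\pi_{V_i^t}}\right]\\
&\stackrel{(b)}\le c^{2(b+1)}\tilde\PP[t\in\mathcal D]^s\\
&\stackrel{(c)}\le c^{4(b+1)}\PP[t\in\mathcal D]^s.
\end{align*}
Here $(a)$ and $(c)$ use \eqref{eq:cut}. Step $(b)$ is H\"older's inequality:
under $\tilde\PP$ the factors of the product are independent and each has
$p$-norm 1. Finally, by concavity,
$\sum_{t=1}^n\PP[t\in\mathcal D]^s\le n^{1-s}(\E|\mathcal D|)^s$. Together with
\eqref{eq:list} and \eqref{eq:overlap}, this proves \eqref{eq:conv}.
\end{proof}

We can now identify all achievable pairs.

\begin{theorem}\label{thm:region}
Let $(\X,\Y)$ be quasi-Bernoulli. For every $p\ge1$ the limit
$F_p=\lim_m\frac1mF_p(X_1^m;Y_1^m)$ exists, and
\begin{align}
\left|F_p-\frac1mF_p(X_1^m;Y_1^m)\right|\le\frac{4\log c}m.\label{eq:approx}
\end{align}
In particular, $F_p=F_p(X_1;Y_1)$ for memoryless pairs. A pair $(R,W)$ is
achievable if and only if
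\begin{align}
W+(p-1)R\ge pF_p\qquad\forall\,p\ge1.\label{eq:region}
\end{align}
Algorithm \ref{alg:main} achieves every such pair. If \eqref{eq:region} fails,
then $\PP[B\le LR]\to0$ uniformly over all address maps with $n\le2^{LW}$.
\end{theorem}
\begin{proof}
Fix $p$, and write $f_m=\frac1mF_p(X_1^m;Y_1^m)$ and $\delta_m=\frac1m\log c$.
Suppose that
\begin{align}
sR+(1-s)W<f_m-4\delta_m.\label{eq:viol}
\end{align}
Apply Lemma \ref{lem:conv} with $\beta=L(sR+(1-s)W)$ and
$\gamma=L(f_m-2\epsilon)$. By ergodicity $\PP[S\ge\gamma]\to1$, and for small
$\epsilon$ the right side of \eqref{eq:conv} tends to zero. Thus
$\PP[B\le LR]\to0$ uniformly for $n\le2^{LW}$. As \eqref{eq:viol} is strict,
$(R,W)$ is not achievable.

On the other hand, \eqref{eq:quant} and Lemmas \ref{lem:dual} and \ref{lem:ach}
provide achievable pairs with $sR+(1-s)W\le f_m+2\delta_m+\epsilon$. Hence
$f_{m'}-4\delta_{m'}\le f_m+2\delta_m$ for all $m$ and $m'$. It follows that
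$f_m$ converges, and that $f_m-4\delta_m\le F_p\le f_m+2\delta_m$. This proves
\eqref{eq:approx}. If \eqref{eq:region} fails for some $p$, then
\eqref{eq:viol} holds for large $m$, which proves the converse statements.

Now let $(R,W)$ satisfy \eqref{eq:region}. By \eqref{eq:approx},
\begin{align*}
\left(m(R+4\delta_m),\ m(W+4\delta_m)\right)\in\mathcal R(X_1^m;Y_1^m).
\end{align*}
Lemmas \ref{lem:quant}, \ref{lem:dual} and \ref{lem:ach}, applied in this order,
show that Algorithm \ref{alg:main} achieves
$(R+6\delta_m+\epsilon,W+5\delta_m+\epsilon)$. Since $m$ and $\epsilon$ are
arbitrary, it achieves $(R,W)$.
\end{proof}

The case $p=1$ of \eqref{eq:region} says that $W\ge H(\X)$. For such $W$ the
smallest achievable rate is
\begin{align}
R(W)=\sup_{p>1}\frac{pF_p-W}{p-1}.\label{eq:RW}
\end{align}
This function is convex and, by \eqref{eq:range}, lies between $H(\X|\Y)$ and
$H(\X)$. It also gives the optimal average codelength.

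\begin{theorem}\label{thm:mean}
Let $(\X,\Y)$ be quasi-Bernoulli, $W>H(\X)$ and $n=\lfloor2^{LW}\rfloor$. The
length $\ell_N$ of the output of Algorithm \ref{alg:main} on $N$ phrases
satisfies
\begin{align*}
\lim_{L\to\infty}\lim_{N\to\infty}\frac{\E[\ell_N]}{NL}=R(W).
\end{align*}
For any pointer codes with these windows, the corresponding lower limit is at
least $R(W)$. If instead $0\leq W<H(\X)$, it is at least $\log|\mathcal A|$.
\end{theorem}
\begin{proof}
For Algorithm \ref{alg:main} the inner limit is $(1+\E[\min(B,k)])/L$. Take
$W'\in(H(\X),W)$. The algorithm achieves $(R(W'),W')$, and enlarging its window
cannot increase $B$. So the upper limit in $L$ is at most $R(W')$, which tends
to $R(W)$ as $W'\uparrow W$ by convexity. Every pointer code spends at least
$\min(B,k)$ bits on a phrase. Both lower bounds therefore follow from the last
assertion of Theorem \ref{thm:region}.
\end{proof}

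\subsection{Converse for variable-length parsing}

A compressor that chooses its phrase boundaries can select intervals that happen
to have short pointers. We show that such intervals cover a negligible part of
the source.

\begin{theorem}\label{thm:var}
Let $(\X,\Y)$ be quasi-Bernoulli. For every $p\ge1$ and $\epsilon_0>0$ there is
$n_0$ such that, for all $n\ge n_0$, all $K$ and all codes of Section
\ref{sec:var}, the quantities \eqref{eq:varRW} satisfy
\begin{align*}
W+(p-1)R\ge p(F_p-\epsilon_0).
\end{align*}
\end{theorem}
\begin{proof}
We may assume $F_p>0$. Fix $0<\epsilon<F_p/5$ and $m$ with
$4\delta_m\le\epsilon$. The function $\phi$ of Lemma \ref{lem:conv} then has
$\frac1m\E\log\phi\ge F_p-2\epsilon$. For an interval of length $l$, form $J$ and
$S$ as in that lemma, with the blocks starting at the left end of the interval.
Call the interval \emph{cheap} if $J\le l(F_p-5\epsilon)$, and \emph{atypical} if
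$S<l(F_p-3\epsilon)$. By \eqref{eq:conv},
\begin{align*}
\PP[\text{cheap and not atypical}]\le l\rho^l+2c^42^{-\epsilon l}.
\end{align*}

A given position lies in $l$ intervals of length $l$. Apply the pointwise
ergodic theorem in both time directions to each of the $m$ alignments of the
blocks. It shows that, almost surely, only finitely many intervals containing
the position are atypical. Consequently, the probability that the position lies
in a cheap interval of length at least $l_0$ is at most
\begin{align*}
\PP[\text{it lies in an atypical interval of length}\ge l_0]
+\sum_{l\ge l_0}l\left(l\rho^l+2c^42^{-\epsilon l}\right).
\end{align*}
This bound does not depend on the position, on $n$ or on the code, and it tends
to zero as $l_0\to\infty$. Choose $l_0\ge1/\epsilon$ so that it is at most
$\epsilon$, and choose $n_0$ with $(1-s)\log n_0\ge l_0\log|\mathcal A|$.

Consider a phrase of length $l$ described by $\ell$ bits. We claim that
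\begin{align}
s\ell+(1-s)\log n\ge l(F_p-5\epsilon)\label{eq:phrase}
\end{align}
unless it is a cheap interval of length at least $l_0$. For $l<l_0$ this follows
from the choice of $n_0$. For a pointer it follows from the definition of a
cheap interval. For an uncompressed phrase with $l\ge l_0$, we have
$\log n\ge\ell-1$, so the left side is at least
$l\log|\mathcal A|-1\geq l(F_p-\epsilon)$. Summing \eqref{eq:phrase} over the
phrases and taking expectations gives
$sR+(1-s)W\ge(1-\epsilon)(F_p-5\epsilon)$. A small $\epsilon$ completes the proof.
\end{proof}

\subsection{The endpoints of the tradeoff}

Let $W^*$ be the smallest $W$ for which $(H(\X|\Y),W)$ is achievable, with
$W^*=\infty$ if there is none. By Theorem \ref{thm:region},
\begin{align}
W^*=H(\X|\Y)+\sup_{p\ge1}p\left(F_p-H(\X|\Y)\right).\label{eq:wsup}
\end{align}

\begin{theorem}\label{thm:ends}
Let $(\X,\Y)$ be memoryless with one-letter distribution $P_{XY}$.
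\begin{enumerate}
\item $W^*=H(X|Y)+\E[\Lambda^*(\pi_Y)]$.
\item If $\mathcal B$ is finite and $P_Y>0$, then $W^*\le H(X,Y)$. Equality holds
if and only if no $\pi_y$ lies in the convex hull of $\{\pi_{y'}:y'\ne y\}$.
\item $R(H(X))=H(X)-I(Y;Y')$, where $Y$ and $Y'$ are conditionally independent
given $X$, each with law $P_{Y|X}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) As $p\to\infty$, the power mean $\ip{2^{\xi/p}}{\pi}^p$ decreases to the
geometric mean $2^{\ip\xi\pi}$. Hence $\Lambda_p\downarrow\Lambda$, and
interchanging two suprema gives
\begin{align}
\Lambda_p^*\uparrow\Lambda^*.\label{eq:mono}
\end{align}
The claim follows from \eqref{eq:F}, \eqref{eq:wsup} and monotone convergence.

2) We have
\begin{align*}
2^{-\Lambda^*(\pi_y)}=P_Y(y)+\inf_\xi\sum_{y'\ne y}P_Y(y')2^{\ip{\xi}{\pi_{y'}-\pi_y}}.
\end{align*}
If $\pi_y$ is outside the convex hull of the other posteriors, large multiples
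of a separating vector show that the infimum is zero. If it is inside, then for
every $\xi$ some exponent is nonnegative, and the infimum is at least
$\min_{y'}P_Y(y')$. Thus $\Lambda^*(\pi_y)\le-\log P_Y(y)$, with equality exactly
in the first case. Now average over $y$.

3) Apply Lemma \ref{lem:ach} with $m=1$ and $Q(v'|u,v)=P_{V|U}(v'|u)$. Then
$w(Q)=H(X)$ and $d(Q)=I([Y]_j;[Y']_j)$, which tends to $I(Y;Y')$ as
$j\to\infty$. This proves the upper bound. For the lower bound take
$\theta=\pi_y/P_X$ in \eqref{eq:theta}. The function
$\chi(y,y')=\ip{\pi_y/P_X}{\pi_{y'}}$ is the density of $P_{YY'}$ with respect to
$P_Y\times P_Y$, and it is bounded. By Jensen's inequality,
\begin{align*}
pF_p\ge pH(X)-\log\iint\chi^p\,dP_Y\,dP_Y.
\end{align*}
Insert this in \eqref{eq:RW} and let $p\downarrow1$. Since
$\frac1{p-1}\log\iint\chi^p\to\iint\chi\log\chi=I(Y;Y')$, the claim follows.
\end{proof}

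Formula \eqref{eq:r2} explains why a joint match can be avoided. No rate is lost
precisely when the posterior given both $V$ and $V'$ equals $\pi_{V'}$. Then
$\E[\pi_{V'}|V]=\pi_V$. The posteriors at the copy must average to the current
posterior, but they need not be close to it.

For binary sources this freedom leads to a bound that does not depend on the
side-information alphabet.

\begin{theorem}\label{thm:binary}
Let $\X$ be a binary quasi-Bernoulli source, and let $\Y$ be the output of any
memoryless channel with input $\X$. Then
\begin{align}
W^*\le H(\X|\Y)+\log(2e)\le\log(4e).\label{eq:4e}
\end{align}
In particular, the rate of Algorithm \ref{alg:main} with
$n=\lfloor(4e)^L\rfloor$ tends to $H(\X|\Y)$. The supremum of $W^*$ over
memoryless pairs with a binary source and finite side-information alphabet
equals $\log(4e)$.
\end{theorem}
\begin{proof}
Let $\pi_y$ be the one-letter posterior, $z(y)=\pi_y(1)$ and $Z=z(Y_1)$.
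Identifying a posterior with its value at 1, we have
$\Lambda^*(z)=\sup_\lambda\{\lambda z-\log\E2^{\lambda Z}\}$. We first bound its
mean by the standard comparison with tail probabilities, which is also used in
\cite{P2023,BC2024}. The Chernoff bound gives
$\Lambda^*(z)\le-\log\PP[Z\ge z]$ for $z\ge\E Z$, and
$\Lambda^*(z)\le-\log\PP[Z\le z]$ for $z<\E Z$. Write $Z$ as a nonincreasing
function of a uniform variable on $(0,1)$, and put $a=\PP[Z\ge\E Z]$. Then
\begin{align}
\E[\Lambda^*(Z)]\le\int_0^a\log\frac1u\,du+\int_a^1\log\frac1{1-u}\,du
=\log e+h(a)\le\log(2e).\label{eq:2e}
\end{align}

Next we pass to blocks. For $P_Y$-almost every $y$ there is a probability
density $g(y,\cdot)$ with respect to $P_Y$ such that
\begin{align}
\int g(y,y')\pi_{y'}\,P_Y(dy')=\pi_y,\qquad
\int g(y,y')\log g(y,y')\,P_Y(dy')=\Lambda^*(z(y)).\label{eq:g}
\end{align}
If $z(y)$ lies strictly between the essential infimum and supremum of $Z$, take
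$g(y,y')$ proportional to $2^{\lambda z(y')}$, with the unique $\lambda$ that
gives mean $z(y)$. Otherwise $z(y)$ is almost surely an atom of $Z$, and we take
the normalized indicator of that atom. This $g$ is jointly measurable.

Define a joint law of $U\in\mathcal A^m$ and $V,V'\in\mathcal B^m$ by
\begin{align}
P_{X_1^mY_1^m}(u,dv')\prod_{i=1}^mg(v_i,v_i')P_Y(dv_i).\label{eq:joint}
\end{align}
The channel has density $\pi_y(x)/P_X(x)$ with respect to $P_Y$. Integrating out
$v'$ with \eqref{eq:g} therefore shows that $(U,V)$ has the law of
$(X_1^m,Y_1^m)$. In the same way, each coordinate pair $(V_i,V_i')$ has density
$g$ with respect to $P_Y\times P_Y$. Let $\Pi_v$ and $\Lambda_{(m)}^*$ denote the
posterior and the Cram\'er transform for the block pair. By \eqref{eq:joint}, the
law of $U$ given $(V,V')$ is $\Pi_{V'}$, so $\E[\Pi_{V'}|V]=\Pi_V$. The
variational inequality $\E_\nu[\varphi]-\log\E_\mu[2^\varphi]\le D(\nu\|\mu)$
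then gives $\Lambda_{(m)}^*(\Pi_v)\le D(P_{V'|V=v}\|P_{Y_1^m})$.

Let $f$ be the density of $P_{Y_1^m}$ with respect to $P_Y^m$. The density of
$P_{V'|V=v}$ with respect to $P_{Y_1^m}$ is $\prod_ig(v_i,v_i')/f(v)$. Averaging
over $v$, and using \eqref{eq:g} and \eqref{eq:2e},
\begin{align*}
\E[\Lambda_{(m)}^*(\Pi_V)]\le m\E[\Lambda^*(Z)]-D(P_{Y_1^m}\|P_Y^m)\le m\log(2e).
\end{align*}
By \eqref{eq:mono} for the block pair,
$p\left(F_p(X_1^m;Y_1^m)-H(X_1^m|Y_1^m)\right)\le m\log(2e)$. Divide by $m$, let
$m\to\infty$ and use \eqref{eq:wsup} to obtain \eqref{eq:4e}. The statement about
Algorithm \ref{alg:main} follows from Theorem \ref{thm:mean}.

To prove sharpness, let $Y$ be uniform on the $2M$ points
$\frac12\pm\delta(1-\eta^i)$, $i\in[1:M]$, where $0<\delta<\frac12$ and
$0<\eta<1$. Let $\PP[X=1|Y]=Y$, so that $Z=Y$. For
$z=\frac12+\delta(1-\eta^i)$ choose $\lambda=\eta^{1/2-i}/\delta$. As $\eta\to0$,
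$\lambda(Z-z)$ tends to 0 at the $M-i+1$ points with $Z\ge z$, and to $-\infty$
at all others. Thus $\liminf_{\eta\to0}\Lambda^*(z)\ge\log\frac{2M}{M-i+1}$. By
symmetry and Theorem \ref{thm:ends},
\begin{align*}
\liminf_{\eta\to0}W^*\ge h\left(\tfrac12+\delta\right)+\log\frac{2M}{(M!)^{1/M}}.
\end{align*}
The right side tends to $\log(4e)$ as $\delta\to0$ and $M\to\infty$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section the tradeoff is evaluated for four memoryless pairs. Table
\ref{tab:ex} compares $W^*$ with the exponent needed for a joint match.

\begin{table}[!t]
\caption{Window exponents at the rate $H(X|Y)$, in bits}\label{tab:ex}
\centering
\begin{tabular}{lccc}
Pair & $H(X|Y)$ & Joint match & $W^*$\\ \hline
Erasures, $q=0.5$ & 0.500 & 2.000 & 1.500\\
Bit flips, $q=0.05$ & 0.286 & 1.286 & 1.286\\
Uniform posterior & 0.721 & $\infty$ & 1.819
\end{tabular}
\end{table}

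\emph{Erasures.} Let $X$ be a fair bit, erased with probability $q\in(0,1)$. In
\eqref{eq:theta} the optimal $\theta$ is constant for an erasure, and is the
indicator of the observed bit otherwise. Hence
\begin{align*}
pF_p=pq-(1-q)\log\left(\frac{1-q}2+q2^{-p}\right).
\end{align*}
This is the minimum of $W+(p-1)R$ along the convex curve
\begin{align*}
R=q+(1-q)\alpha,\qquad W=1+(1-q)D(\alpha\|q),\qquad0\le\alpha\le q,
\end{align*}
where $D$ is the binary divergence. So this curve is the optimal tradeoff. In
particular $W^*=1-(1-q)\log(1-q)$, whereas a joint match needs $1+h(q)$. The
saving arises because the copy may carry any side information at the positions
that are currently erased.

\emph{Bit flips.} Let $X$ be a fair bit, flipped with probability
$q\in(0,\frac12)$. There are two distinct posteriors, so $W^*=H(X,Y)$ by Theorem
\ref{thm:ends}. For this pair, joint matching as in \cite{IV2017} has the
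smallest window exponent of any pointer code of rate $H(X|Y)$. Shorter windows
still benefit from the side information, since $R(1)=h(2q(1-q))$. For $q=0.05$
this is $0.453$ bits, while a pointer that ignores the side information costs one
bit per symbol.

\emph{Uniform posterior.} Let $Y$ be uniform on $[0,1]$ and $\PP[X=1|Y]=Y$. No
value of the side information ever recurs. In nats, $H(X|Y)=\frac12$, and the
mean Cram\'er transform of a uniform variable is the constant
\begin{align*}
\int_0^\infty\left(\frac1u-\frac1{e^u-1}\right)^2du\approx0.7607
\end{align*}
of Dyer, F\"uredi and McDiarmid \cite{DFM1992}. Thus $2^{W^*}\approx3.53$, and a
window of about $3.53^L$ symbols achieves the conditional entropy.

\emph{A ternary source in Gaussian noise.} Let $X$ be uniform on $\{-1,0,1\}$,
and let $Y$ be $X$ plus independent standard Gaussian noise. Then
$\pi_y(\pm1)=\pi_y(0)e^{\pm y-1/2}$. For any $y_0$, the vector
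$\xi=(-e^{y_0},2e^{-1/2},-e^{-y_0})$ satisfies
\begin{align*}
\ip\xi{\pi_y}=2e^{-1/2}\pi_y(0)\left(1-\cosh(y-y_0)\right),
\end{align*}
which vanishes at $y=y_0$ and is negative elsewhere. Large multiples of $\xi$
give $\Lambda^*(\pi_{y_0})=\infty$. Hence $W^*=\infty$, and $R(W)>H(X|Y)$ for
every finite $W\ge H(X)$. Theorem \ref{thm:binary} therefore does not extend to
ternary sources.

\begin{thebibliography}{99}

\bibitem{ZL1977} J.~Ziv and A.~Lempel, ``A universal algorithm for sequential
data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, 1977.

\bibitem{W1989} F.~M.~J. Willems, ``Universal data compression and repetition
times,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{WZ1989} A.~D. Wyner and J.~Ziv, ``Some asymptotic properties of the
entropy of a stationary ergodic data source with applications to data
compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

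\bibitem{OW1993} D.~S. Ornstein and B.~Weiss, ``Entropy and data compression
schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{SB1995} P.~Subrahmanya and T.~Berger, ``A sliding window Lempel--Ziv
algorithm for differential layer encoding in progressive transmission,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, 1995.

\bibitem{JB2008} T.~Jacob and R.~K. Bansal, ``On the optimality of sliding window
Lempel--Ziv algorithm with side information,'' in \emph{Proc. Int. Symp. Inf.
Theory Appl.}, 2008.

\bibitem{JB2017} A.~Jain and R.~K. Bansal, ``On optimality and redundancy of side
information version of SWLZ,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.

\bibitem{IV2017} Y.~Im and S.~Verd\'u, ``Optimal universal lossless compression
with side information,'' arXiv:1707.05421, 2017.

\bibitem{GK2020} L.~Gavalakis and I.~Kontoyiannis, ``Sharp second-order pointwise
asymptotics for lossless compression with side information,'' arXiv:2005.10823,
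2020.

\bibitem{CKV2006} H.~Cai, S.~R. Kulkarni, and S.~Verd\'u, ``An algorithm for
universal lossless compression with side information,'' \emph{IEEE Trans. Inf.
Theory}, vol.~52, 2006.

\bibitem{WKGL2003} F.~Willems, T.~Kalker, J.~Goseling, and J.-P. Linnartz, ``On
the capacity of a biometrical identification system,'' in \emph{Proc. IEEE Int.
Symp. Inf. Theory}, 2003.

\bibitem{CK2011} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{DK2002} A.~Dembo and I.~Kontoyiannis, ``Source coding, large deviations,
and approximate pattern matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{DFM1992} M.~E. Dyer, Z.~F\"uredi, and C.~McDiarmid, ``Volumes spanned by
random points in the hypercube,'' \emph{Random Structures Algorithms}, vol.~3,
1992.

\bibitem{P2023} M.~Pafis, ``Threshold for the expected measure of the convex hull
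of random points with independent coordinates,'' arXiv:2303.02465, 2023.

\bibitem{E1975} P.~Elias, ``Universal codeword sets and representations of the
integers,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.

\bibitem{BC2024} S.~Brazitikos and G.~Chasapis, ``Sharp estimates for the Cram\'er
transform of log-concave measures and geometric applications,''
arXiv:2405.07253, 2024.

\end{thebibliography}

\end{document}
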